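\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[width=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{{\cal X}}
\newcommand{\KL}{{\cal I}}
\newcommand{\A}{{\cal A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{KL-optimum designs for logistic models:\\ how slow the first order algorithm can be}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the speed of the first order algorithm for KL-optimum designs is studied for rival logistic regression models. By a result of Aletti, May and Tommasi, the algorithm with exact line search converges from any non-singular design. It is shown that no fixed power of the iteration number $n$ bounds its error. For every large $B$ we construct a countable compact experimental domain, a true model with logits in $[-B,B]$, a rival model with four parameters and a non-singular initial design, for which the error is at least $n^{-1100Be^{-B}}$ for infinitely many $n$. The exponent has the right order in $B$, up to a factor $B$: with $d$ parameters, a compact domain and a non-singular start, the error is always $O(n^{-e^{-B}/(19(d+1))})$. The line search is the cause, since under the same assumptions the step lengths $1/(n+2)$ give an error $O(\log n/n)$.
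\end{abstract}

\section{Introduction}
When two statistical models compete, an experiment may be planned so as to tell them apart. The T-criterion of \cite{AF} serves this purpose for Gaussian responses, and the KL-criterion of \cite{LTT} for general distributions. The optimum designs are seldom known in closed form. The basic numerical method is the first order algorithm, which goes back to \cite{Wynn,Fedorov} and adds weight to one experimental condition at a time.

In \cite{AMT13} it was proposed to choose this weight by exact line search. In \cite[Corollary 1]{AMT} the resulting algorithm is stated to converge for regular generalized linear models, logistic models among them, whenever the initial design is non-singular. No rate is given. Slow convergence of first order algorithms has been observed numerically, and faster procedures have been proposed; see \cite{BD,DGM,Mogalle}. We are not aware of a published rate for the KL-criterion which allows a singular optimum.

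The algorithm is an instance of the Frank--Wolfe method. For objectives with a Lipschitz gradient the error of this method is $O(1/n)$ (see \cite{Jaggi}), and this order is essentially sharp for exact line search \cite{CC}. Predetermined step lengths can give $O(1/n^2)$ in cases where line search cannot \cite{WKP}. Lower bounds on strongly convex sets are given in \cite{Halbey}, and non-convergent iterates in \cite{BCP}. All these results concern smooth objectives, so the error is never of larger order than $1/n$. The KL-criterion need not be smooth near a singular design, and the logistic example of \cite[Section 5.2]{AMT} has a singular optimum: a single point at which all the regressors of the rival model vanish.

In this paper it is shown that, near an optimum of exactly this kind, the algorithm can be slower than any prescribed power of $n$. The notation is fixed in Section~\ref{s:frame}. In Section~\ref{s:rates} two upper bounds are proved for logistic models, with a compact domain and a non-singular start. Exact line search has a power rate whose exponent is of order $e^{-B}/d$, where $B$ bounds the true logits and $d$ is the number of parameters of the rival model. The step lengths $1/(n+2)$ have the rate $\log n/n$. Section~\ref{s:ex} contains the main result: for $d\ge4$ and large $B$, an exponent of order $Be^{-B}$ cannot be exceeded. A single problem and a single run show this, along an infinite sequence of iterations. The limits of the example are discussed in Section~\ref{s:end}.

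A factor $e^{B}$ is familiar from regret bounds in online logistic regression \cite{HKL}; here it enters the exponent of the asymptotic rate. Our example is built around a prescribed trajectory, a strategy also used in \cite{BCP,Halbey}.

\section{Framework and notations}\label{s:frame}
Let $b(u)=\log(1+e^u)$ and $\sigma=b'$. A binary response has success probability $\sigma(\eta(x))$ under the true model and $\sigma(g(x)^T\beta)$, $\beta\in\R^d$, under the rival one. The functions $g$ and $\eta$ are continuous on a compact domain $\X$. We identify $x$ with $(g,\eta)$, so that
\[
\X\subset\R^d\times[-B,B].
\]
Every such compact set arises from two nested logistic models, the true one having regressors $(g,\eta)$ and coefficients $(0,\dots,0,1)$.

The Kullback--Leibler divergence between the Bernoulli laws with logits $u$ and $v$ is
\[
D(u,v)=b(v)-b(u)-\sigma(u)(v-u)=b(v)-pv-H(p),
\]
where $p=\sigma(u)$ and $H$ is the binary entropy. The following facts are used throughout:
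\[
|\partial_vD|\le1,\quad D(u,v)\le\frac{(u-v)^2}{8},\quad D(u,0)\le\log2,\quad D(u,v)\ge\frac{|v|}{1+e^{|u|}}-\log 2 .
\]
Moreover, $D(u,v)\ge c\min\{|u-v|,|u-v|^2\}$ for bounded $u$. The letters $c$ and $C$ denote positive constants which may change from line to line.

We call $\KL(x,\beta)=D(\eta,g^T\beta)$ the \emph{divergence} of $x$ at $\beta$. The KL-criterion and its optimum value are
\[
I(\xi)=\inf_\beta\int_\X\KL(x,\beta)\,\xi(dx),\qquad I^*=\max_\xi I(\xi)\le\log2 .
\]
A design is \emph{non-singular} if $\int gg^Td\xi$ is invertible, which is equivalent to invertibility of the Fisher information matrix of the rival model. The infimum is then attained at a unique point. From a non-singular $\xi_0$, the first order algorithm repeats two steps:
\begin{enumerate}
\item[a)] find the minimizer $\beta_n$ for $\xi_n$, and a point $x_n$ which maximizes $\KL(\cdot,\beta_n)$ on $\X$;
\item[b)] set $\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\delta_{x_n}$.
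\end{enumerate}
With \emph{exact line search}, $\alpha_n\in[0,1]$ maximizes $I(\xi_{n+1})$, and the algorithm stays at an optimum if it reaches one. Put $I_n=I(\xi_n)$, $\eps_n=I^*-I_n$ and $E_n=\KL(x_n,\beta_n)$. Note that $E_n\ge I^*$.

It is convenient not to normalize designs. For a non-singular finite measure $\mu$ of mass $W$, let $S=\int\KL(x,\cdot)\,\mu(dx)$, let $\beta$ be the minimizer of $S$, and let $I=S(\beta)/W$. Since $\nabla S(\beta)=0$, for every $\beta'$ we have
\begin{equation}\label{e:breg}
\begin{aligned}
S(\beta')-S(\beta)&=\int D(g^T\beta,g^T\beta')\,d\mu,\\
\nabla S(\beta')&=\int\big[\sigma(g^T\beta')-\sigma(g^T\beta)\big]g\,d\mu .
\end{aligned}
\end{equation}
Step b) replaces $\mu$ by $\mu+w\delta_x$, where $\alpha=w/(W+w)$.

\begin{lemma}\label{l:step}
Let $x=(g,\eta)$ satisfy $g\ne0$ and $\KL(x,\beta)>I$. Exact line search towards $x$ has a unique solution $w\in(0,\infty)$. This weight and the new minimizer $\beta'$ are characterized by
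\begin{equation}\label{e:step}
\nabla S(\beta')+w\nabla\KL(x,\beta')=0,\qquad \KL(x,\beta')=S(\beta')/W,
\end{equation}
and the new value of the criterion is $S(\beta')/W>I$.
\end{lemma}
\begin{proof}
Let $\beta(w)$ and $I(w)$ correspond to $\mu+w\delta_x$. Differentiation gives
\[
(W+w)^2\,\frac{dI}{dw}=W\KL(x,\beta(w))-S(\beta(w)).
\]
The right-hand side is positive at $w=0$. Its derivative is $-(W+w)\nabla\KL^TM^{-1}\nabla\KL$, where $M$ is the Hessian of $S+w\KL(x,\cdot)$. This is negative, because $\nabla\KL(x,\beta(w))=0$ would give $\beta(w)=\beta$ and $\KL(x,\beta)=0$. Finally, $I(w)\to I(\delta_x)=0$ as $w\to\infty$. Hence the right-hand side has exactly one zero, which is the maximizer.
\end{proof}

\section{Rates of convergence of the first order algorithm}\label{s:rates}
In this section the constants may depend on $\X$ and $\xi_0$. We take $\mu_0=\xi_0$ and write $\mu_n$, $W_n$, $S_n$ for the quantities at iteration $n$.

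\begin{theorem}\label{t:upper}
Let $\X\subset\R^d\times[-B,B]$ be compact and let $\xi_0$ be non-singular. With exact line search,
\[
\eps_n=O\big(n^{-e^{-B}/(19(d+1))}\big).
\]
\end{theorem}
\begin{proof}
We start from an inequality of a standard type (compare \cite{BM}):
\begin{equation}\label{e:asym}
D(v,u)\le(2+|u|)\,D(u,v).
\end{equation}
Let $t\le1+e^{|u|}$ be the likelihood ratio of the law with logit $v$ to the law with logit $u$. Under the latter, $D(v,u)$ and $D(u,v)$ are the means of $t\log t-t+1$ and $t-1-\log t$. Both functions vanish at $1$, and the ratio of their derivatives is $t\log t/(t-1)\le1+\max\{0,\log t\}$. This proves \eqref{e:asym}.

We may assume that $\eps_n>0$ for all $n$. Then $g(x_n)\ne0$, since otherwise $\delta_{x_n}$ is optimum, and Lemma~\ref{l:step} applies. Let $w$ be the weight added at iteration $n$, and put
\[
u=g(x_n)^T\beta_n,\quad u'=g(x_n)^T\beta_{n+1},\quad s=|u-u'|,\quad m=|\sigma(u')-\sigma(\eta(x_n))| .
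\]
Since $\KL(x_n,\beta_{n+1})=I_{n+1}\in[I_1,\log2]$ and $I_1>0$, we have $|u'|\le C$ and $c\le m\le1$. Also
\begin{equation}\label{e:drop}
\eps_{n+1}\le E_n-I_{n+1}\le\min\{s,\;ms+s^2/8\}.
\end{equation}
By \eqref{e:breg} and \eqref{e:step},
\begin{equation}\label{e:sym}
wms=\int\big[\sigma(g^T\beta_n)-\sigma(g^T\beta_{n+1})\big]\,g^T(\beta_n-\beta_{n+1})\,d\mu_n .
\end{equation}
The integrand is the sum of the divergences in the two directions. By the choice of $x_n$, we have $|g^T\beta_n|\le(1+e^B)(E_n+1)$ on all of $\X$. So \eqref{e:asym} gives
\[
wms\le\big[3+(1+e^B)(E_n+1)\big]\,W_n(\eps_n-\eps_{n+1}).
\]
Let $A=18e^B$. If $E_n\le2$ and $s\le8m$, then $\eps_{n+1}\le2ms$ by \eqref{e:drop}, and hence
\[
W_{n+1}/W_n\le1+A(\eps_n/\eps_{n+1}-1)\le(\eps_n/\eps_{n+1})^A .
\]
Otherwise $ms\ge c(E_n+1)$, and $W_{n+1}/W_n\le1+C(\eps_n-\eps_{n+1})$. Multiplying these bounds, we obtain $W_n\le C\eps_n^{-A}$.

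Fix $N$ and put $\eps=\eps_N$. As $c|\beta_n|-1\le S_0(\beta_n)\le S_n(\beta_n)\le W_n$, both $W_n$ and $|\beta_n|$ are at most $L=C\eps^{-A}$ for $n\le N$. Divide $\X$ into at most $C(L/\eps)^d$ cells, on each of which $g$ varies by at most $\eps/(4L)$.

For $n<N$ we have $s\ge\eps$. On the cell of $x_n$, the predictor $g^T\beta_{n+1}$ is bounded and differs from $g^T\beta_n$ by at least $s/2$. The integrand in \eqref{e:sym} is therefore at least $c\eps s$ there, and the step multiplies the mass of the cell by at least $1+c\eps$. Keeping only $\xi_0$ in \eqref{e:sym}, we also get $ws\ge ce^{-CL}s^2$, so that $w\ge c\eps e^{-CL}$. No cell has mass above $L$, so each cell is visited at most $CL/\eps$ times. It follows that
\[
N\le C(L/\eps)^{d+1}\le C\eps^{-(A+1)(d+1)},
\]
and $A+1\le19e^B$.
\end{proof}

With the step lengths of \cite{Wynn}, the exponent depends on neither $B$ nor $d$. The determinant argument which ends the next proof is classical; see \cite{LW}.

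\begin{theorem}\label{t:harm}
Under the assumptions of Theorem~\ref{t:upper}, the step lengths $\alpha_n=1/(n+2)$ give $\eps_n=O(\log n/n)$.
\end{theorem}
\begin{proof}
Now $\mu_n=\xi_0+\sum_{k<n}\delta_{x_k}$. Write $g_k=g(x_k)$ and
\[
\Delta_n=\min S_{n+1}-\min S_n=\KL(x_n,\beta_{n+1})+\int D(g^T\beta_n,g^T\beta_{n+1})\,d\mu_n\ge0 .
\]
It is enough to show that $\sum_{n<N}\Delta_n\ge NI^*-C\log N$.

We claim that there is $R$ such that $|\beta_n|\le R$ whenever $n\ge d$ and $\Delta_k\le d+1$ for $n-d\le k<n$. Indeed, in this case $|g_k^T\beta_m|\le C$ for $n-d\le k<m\le n$. For $m=k+1$ this follows from the first term of $\Delta_k$, and the second term of $\Delta_m$ carries the bound from $m$ to $m+1$. On the other hand, $|g_m^T\beta_m|\ge E_m-1\ge c|\beta_m|-2$. If all of $|\beta_{n-d}|,\dots,|\beta_n|$ were large, the bounded matrix $(g_k^T\beta_m/|\beta_m|)_{k,m}$ of order $d+1$ would be nearly triangular, with diagonal bounded away from zero. It would be invertible, although its rank is at most $d$. So one of these vectors is bounded. Since $\int D(g^T\beta_k,g^T\beta_{k+1})\,d\xi_0\le d+1$, the later ones are bounded too, and the claim follows.

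Let $|\beta_n|\le R$, $M_n=\int gg^Td\mu_n$ and $\ell_n=g_n^TM_n^{-1}g_n$. For $v\in\R^d$ put $t^2=v^TM_nv$. If $t\le1$ then $|v|\le C$, so $S_n(\beta_n+v)-S_n(\beta_n)\ge ct^2$. By convexity this difference is at least $ct$ for $t\ge1$. Therefore
\[
\Delta_n\ge E_n+\inf_{t\ge0}\big[c\min\{t^2,t\}-\sqrt{\ell_n}\,t\big].
\]
This gives $\Delta_n\ge I^*-C\ell_n$ if $\ell_n\le c^2$. For $\ell_n>c^2$ the same bound follows from $\Delta_n\ge0$.

An iteration with $\Delta_k>d+1>(d+1)I^*$ compensates for itself and the next $d$ iterations. All the other iterations, except the first $d$, satisfy $|\beta_n|\le R$. Finally, the $\ell_n$ are bounded, so
\[
\sum_{n<N}\ell_n\le C\sum_{n<N}\log(1+\ell_n)=C\log\frac{\det M_N}{\det M_0}=O(\log N).\qedhere
\]
\end{proof}

\section{An example of slow convergence}\label{s:ex}
Ties in step a) may be broken by any rule, fixed in advance, which selects a point from the set of maximizers.

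\begin{theorem}\label{t:lower}
There is an absolute constant $B_0$ with the following property. For all $B\ge B_0$ and $d\ge4$ there exist a countable compact set $\X\subset\R^d\times[-B,B]$ and a non-singular design $\xi_0$ with $d+1$ support points, such that the algorithm with exact line search visits only non-singular designs and
\[
\eps_n\ge n^{-1100\,Be^{-B}}\qquad\text{for infinitely many }n .
\]
\end{theorem}

The example has two parts. Two coordinates of $\beta_n$ run round a cycle. In each cycle the total mass $W$ nearly doubles, while the error shrinks only by a factor $1-O(Be^{-B})$. The information on two other coordinates thus becomes a very high power of the error. At rare times a single step sends these coordinates far out, to a distance $K$ which is a power of $W$. There the logistic divergence is almost affine. The line search then takes exponentially small steps for at least $K^{1/2}$ iterations.

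We first construct a sequence of line search steps, and check in Subsection~\ref{ss:proof} that step a) selects exactly the prescribed points. Until then $d=4$.

\subsection{The experimental conditions}
Write $\beta=(a,z)$ and $g=(g_a,g_z)$, with all four blocks in $\R^2$. Put
\[
h(u)=D(B,u),\qquad\lambda=h(1),\qquad\Lambda=h'(0)/h'(1),\qquad U=e^B/4 .
\]
As $B\to\infty$, $h$ and $h'$ tend to $\log(1+e^{-u})$ and its derivative. So for large $B$,
\[
0.31<\lambda<0.32,\qquad h(0)>0.69,\qquad|h'(1)|<0.27,\qquad1.85<\Lambda<1.87 .
\]
For $u,v\ge0$ we have
\begin{equation}\label{e:pos}
D(u,v)\le\log2\ \text{ if }v\le u,\qquad D(u,v)\le e^{-u}v\ \text{ if }v\ge u .
\end{equation}
In particular $h(U)\le1/4$, and $h<\lambda$ on $(1,U]$ by convexity. The optimum value will be $\lambda$. There are three kinds of points.

\medskip\noindent\emph{Walls.} For $l=1,2$, wall $l$ has $\eta=B$ and $g^T\beta=a_l$. Its divergence is $h(a_l)$, and its weight is denoted by $w_l$.

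\medskip\noindent\emph{Trap points.} For $k\ge0$ the two points $\tau_k^\pm$ have
\[
g_a=0,\qquad g_z=\frac{(\rho_k,\pm\rho_k^2)}{1-\sigma(\eta_k)},\qquad\eta=\eta_k=1.4+2^{-k}/10 .
\]
The numbers $1=\rho_0<\rho_1<\dots<2$ are chosen later. These points satisfy $|g_z|\le25$, and their divergence at $z=0$ is at most $D(1.5,0)<1/4$. They are introduced one pair at a time, starting with $\tau_0^\pm$. Let $T(z)$ be the largest divergence among those already introduced. Then $T(z)\ge c|z|-1$.

\medskip\noindent\emph{Steering points.} Let $\eta_*<0$ solve $D(\eta_*,0)=\lambda$, and put $x_*=(0,\eta_*)$ and $c_*=1/2-\sigma(\eta_*)>0$. Since $\partial_uD(\eta_*,0)\neq0$, there is a smooth function $\hat\eta(u,E)$ near $(0,\lambda)$ with $\hat\eta(0,\lambda)=\eta_*$ and $D(\hat\eta(u,E),u)=E$. Steering points have the form $s=(g,\hat\eta(g^T\beta,E))$. If $|g^T\beta|$, $|g^T\tilde\beta|$ and $|E-\lambda|$ are at most a small number $\zeta$, then
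\begin{equation}\label{e:lin}
\KL(s,\tilde\beta)=E+(c_*+O(\zeta))\,g^T(\tilde\beta-\beta),\qquad\nabla\KL(s,\tilde\beta)=(c_*+O(\zeta))\,g .
\end{equation}

\subsection{An ideal cycle}
Put $\gamma=\lambda-I$ and $G=W\gamma$. By Lemma~\ref{l:step}, a line search step of weight $w$, with $\Delta=S(\beta')-S(\beta)$, changes these quantities to
\begin{equation}\label{e:update}
\gamma'=\gamma(1-\Delta/G),\qquad G'=G-\Delta+w\gamma' .
\end{equation}
We first describe the limiting form of these updates. Define
\[
D_w(a,a')=\sum_{l=1}^2w_lD(a_l,a_l'),\qquad N_w(a,a')=\big(w_l[\sigma(a_l)-\sigma(a'_l)]\big)_{l=1,2},
\]
so that $N_w(a,a')^T(a-a')=D_w(a,a')+D_w(a',a)$. A \emph{move} from $a$ to $a'$ multiplies $\gamma$ by $1-D_w(a,a')/G$. After that,
\begin{itemize}
\item a \emph{steering move} adds $D_w(a',a)$ to $G$;
\item a \emph{move on wall $l$} subtracts $D_w(a,a')$ from $G$, and then multiplies $w_l$ by $\Lambda$.
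\end{itemize}
A cycle consists of three \emph{rounds}, of types $i=0,1,2$, with types taken modulo $3$. A round of type $i$ steers from $P_i$ to $Q_i$. If $i\ne0$, it then moves on a wall from $Q_i$ to $P_{i+1}$:
\[
\begin{array}{c|c|c|c}
i&P_i&Q_i&\text{wall}\\\hline
0&(1,2)&(B,3)&\text{none}\\
1&(B,3)&(U,0)&2\\
2&(U,1)&(0,2)&1
\end{array}
\]

\begin{lemma}\label{l:cycle}
For large $B$ there is $\bar G\ge U/2$ such that one cycle takes $(w_1,w_2,G)=(1,1,\bar G)$ to $\Lambda(1,1,\bar G)$. The round of type $i$ multiplies $\gamma$ by a number $r_i\in[1-4B/U,1)$. With the weights at the start of that round, $N_i=N_w(P_i,Q_i)$ satisfies
\begin{equation}\label{e:acute}
N_i^T(P_l-P_i)<0\qquad(l\ne i).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:pos}, $D_w(a,a')\le B$ in all five moves. Also by \eqref{e:pos}, each change of $G$ is bounded by an absolute constant, except in the move from $P_2$ to $Q_2$. There it equals $D(0,U)+O(1)=U/2+O(1)$. Let $\bar G$ be the total change divided by $\Lambda-1$. Then $\bar G\ge0.57U$ for large $B$, so $G\ge U/2$ throughout the cycle. This gives the bounds on $r_i$. Finally,
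\begin{gather*}
N_0=\big(\sigma(1)-\sigma(B),\,\sigma(2)-\sigma(3)\big),\qquad N_1=\big(\sigma(B)-\sigma(U),\,\sigma(3)-\tfrac12\big),\\
N_2=\big(\sigma(U)-\tfrac12,\,\Lambda[\sigma(1)-\sigma(2)]\big).
\end{gather*}
For $i=0,2$ the first coordinate determines the sign in \eqref{e:acute} when $B$ is large. Both terms of $N_1^T(P_2-P_1)$ are negative, and $N_1^T(P_0-P_1)\le Be^{-B}-0.45<0$.
\end{proof}

The asymmetry of the divergence is essential here: $D(U,0)$ is bounded, while $D(0,U)$ is of order $U$. For later use put
\[
n_i=\Big(1-\frac{D_w(P_i,Q_i)}{G}\Big)\frac{N_i}{N_i^T(P_i-Q_i)},
\]
with $w$ and $G$ taken at the start of the round. Choose $V_0,V_1$ on the second coordinate axis and $V_2$ on the first, so that $n_i^TV_i=3$.

\subsection{Construction of the iterates}
In this subsection the constants depend only on $B$. Fix a small $\theta_0>0$ and put $\omega_j=\theta_0^{-200}\Lambda^{j/3}$. The run is divided into rounds $j=0,1,\dots$, of type $i=j\bmod3$. The \emph{ideal values} of $(w_1,w_2,G)$ are those which the above rules produce from $\omega_0(1,1,\bar G)$. In round $j$ they are of order $\omega_j$. Let $\gamma_j$ and $a^{(j)}$ be the values of $\gamma$ and $a$ at the start of round $j$, and set $\theta_{j+1}=(r_i\gamma_j)^{1/2}$. Let $\A=[-1,U+1]\times[-1,4]$, and let $\hat z(a')$ be the minimizer of $S(a',\cdot)$.

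\medskip\noindent\emph{The initial design.} Let $\beta_0=(P_0+\theta_0V_0,z_0)$, where $z_0$ makes the divergences of $\tau_0^\pm$ vanish. Take $W=\omega_0\bar G/\theta_0^2$. Give weight $\omega_0$ to each wall and weight $1$ to each of $\tau_0^\pm$. The remaining weight $w$ goes to a steering point $s_{-1}=(g,\hat\eta(g^T\beta_0,E))$.

The number $E$ is fixed by $S(\beta_0)=W(\lambda-\theta_0^2)$, which gives $-\omega_0\bar G\le w(E-\lambda)\le\omega_0(1-\bar G)$. We take $g=tv$ with $v=-\omega_0(h'(1),h'(a^{(0)}_2),0,0)$. By \eqref{e:lin} and continuity, some $t$ of order $1/w$ gives $w\nabla\KL(s_{-1},\beta_0)=v$. Then $\beta_0$ minimizes $S$, $\gamma_0=\theta_0^2$ and $G=\omega_0\bar G$. Again by \eqref{e:lin},
\begin{equation}\label{e:init}
w\,[\KL(s_{-1},\beta)-\lambda]\le\omega_0(2-\bar G+0.28U)<0\qquad(a\in\A).
\end{equation}
Put $e_0=\theta_0^3$.

\medskip\noindent\emph{Round $j$.} It has three parts.
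\begin{enumerate}
\item A new steering point $s_j$, of current divergence $\lambda+e_j$, moves the minimizer to $(a',z')$, where $a'=Q_i+\theta_{j+1}V_{i+1}$. Normally $z'=\hat z(a')$. In some rounds of type $0$, called \emph{jumps}, we take instead $z'=(K,0)$ with $K=\omega_j^{1/5}$. Just after this step of the $k$-th jump, $\tau_k^\pm$ are introduced, with $\rho_k=\rho_{k-1}+K^{-1/4}$.
\item If $i\ne0$, one step is made towards the wall shown in the table.
\item A number $e_{j+1}\in[\theta_{j+1}^3,\theta_{j+1}^3+\theta_{j+1}^4]$ is chosen. While $T(z)\ge\lambda+e_{j+1}$, steps are made towards a trap point of largest divergence. We call this the \emph{waiting phase}.
\end{enumerate}
The deviation from the ideal cycle is controlled by
\begin{gather*}
J=\int_{\rm steering}|g_a|^2d\mu,\qquad\kappa=\int|g_a||g_z|\,d\mu,\\
F=\int|g_z|\,d\mu,\qquad\Psi=S(a,0)-S(a,z),
\end{gather*}
where $(a,z)$ is the current minimizer.

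\begin{lemma}\label{l:rounds}
Let $\theta_0$ be small enough, and let each jump be late enough, given the previous ones. Then $s_j$ and $e_j$ can be chosen so that all steps are exact line search steps, all rounds are finite, and at the start of round $j$:
\begin{enumerate}
\item[(A)] $w_1,w_2,G$ are $1+O(\theta_0)$ times their ideal values, $\gamma_j=(1+O(\theta_0))\theta_j^2$, and $a^{(j)}=P_i+\theta_jV_i+O(\theta_j^{3/2})$;
\item[(B)] $T(z)$ and the divergences of the walls are less than $\lambda+e_j$;
\item[(C)] $J\le\omega_j\theta_j^{3/2}$, $\kappa\le\theta_0$ and $F+500\Psi\le\omega_j^{1/4}$.
\end{enumerate}
Moreover $s_j=x_*+O(\theta_j^2)$ and, for $a\in\A$ and $z=O(1)$,
\begin{equation}\label{e:steer}
\KL(s_j,(a,z))=\lambda+e_j+\theta_j^2\,(n_i+O(\theta_0))^T(a-a^{(j)})+O(\omega_j^{-3/4}).
\end{equation}
Before each step of the waiting phase of round $j$, the walls have divergence less than $\lambda$, and
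\begin{equation}\label{e:wait}
T(z)\ge\lambda+e_{j+1}+\omega_j^{-1/3},\qquad a=a^{(j+1)}+O(\omega_j^{-3/8}).
\end{equation}
\end{lemma}
\begin{proof}
Properties (A)--(C) hold for $j=0$, and we argue by induction. To keep the constants independent of $j$, we assume (A) only in a weak form: the terms $O(\theta_0)$ are at most $\theta_0^{1/2}$ in size, and the term $O(\theta_j^{3/2})$ is at most $\theta_j$. From this we derive (A) as stated, which implies the weak form if $\theta_0$ is small.

Write $\omega=\omega_j$ and $\theta=\theta_j$. The weak form gives
\begin{equation}\label{e:geom}
1-5B/U\le\theta_{j+1}^2/\theta_j^2\le1-c .
\end{equation}
For large $B$ it follows that $\theta\ge\omega^{-1/200}$, and that $\omega\theta^{3/2}$ grows by a factor of at least $1.1$ per round. By (B), $z=O(1)$ at the start of the round.

Let $a,a'\in\A$ and $F|z'-z|=O(\omega^{1/2})$. In \eqref{e:breg}, the points other than the walls contribute $O(J+F|z'-z|)$ to the increment of $S$ and to $\nabla_aS$. Hence
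\begin{equation}\label{e:approx}
\begin{gathered}
S(\beta')-S(\beta)=D_w(a,a')+O(\omega\theta^{3/2}),\\
-\nabla_aS(\beta')=N_w(a,a')+O(\omega\theta^{3/2}),\qquad|\nabla_zS|\le F .
\end{gathered}
\end{equation}
The mixed second derivatives of $S$ in $a$ and $z$ are bounded by $\kappa\le\theta_0$. The points $\tau_0^\pm$ make $S(a',\cdot)$ strongly convex on bounded sets. So, for $z,z'=O(1)$,
\begin{equation}\label{e:mixed}
\begin{gathered}
\hat z(a')=z+O(\theta_0),\\
S(a',0)-S(a',z')\le S(a,0)-S(a,z')+O(\theta_0).
\end{gathered}
\end{equation}

\smallskip\noindent\emph{The steering step.} Let $\beta'$ be the target and $v=-\nabla S(\beta')$. Since $FK\le\omega^{1/2}$, \eqref{e:approx} applies in a jump as well. It shows that $v^T(\beta-\beta')$ is positive and of exact order $\omega$, and that $v^T\beta$ and $v^T\beta'$ are $O(\omega)$. It also shows that $\gamma'=\lambda-S(\beta')/W$ is positive and of exact order $\theta^2$.

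Take $s_j=(tv,\hat\eta(tv^T\beta,\lambda+e_j))$. By \eqref{e:lin} and continuity, some $t>0$ of order $\theta^2/\omega$ gives $\KL(s_j,\beta')=\lambda-\gamma'$. For this $t$,
\begin{equation}\label{e:t}
(c_*+O(\theta^2))\,t\,v^T(\beta-\beta')=e_j+\gamma' .
\end{equation}
The vector $\nabla\KL(s_j,\beta')$ is a positive multiple of $v$, so \eqref{e:step} holds with a weight $w=1/[(c_*+O(\theta^2))t]$. As $e_j=O(\theta^3)$,
\[
w\gamma'=D_w(a,a')+D_w(a',a)+O(\omega\theta).
\]
Thus \eqref{e:update} agrees with a steering move from $P_i$ to $Q_i$, up to errors $O(\omega\theta)$ in $G'$ and $O(\theta)$ in $\gamma'/\gamma$. The quantity $J$ grows by $O(\omega\theta^2)$, which preserves its bound in (C). Outside jumps, $s_j$ has $g_z=0$. In a jump, $F$ grows by $O(F)$ and $\kappa$ by $O(\theta^2F)$.

\smallskip\noindent\emph{The wall step.} Here $a_l=0$ for the wall $l$ concerned. Add a weight $w\in[0,w_l]$ to it, and let $\beta(w)$ be the minimizer. As long as $a(w)\in\A$, \eqref{e:approx} and \eqref{e:mixed} show that the other coordinate of $a$ changes by $O(\theta^{3/2})$, and that
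\[
(w_l+w)\,h'(a_l(w))=w_l\,h'(0)+O(\omega\theta^{3/2}).
\]
By continuity $a(w)$ stays in $\A$, and $a_l(w)<2$. Also $S(\beta(w))/W=\lambda+O(\theta^2)$. The divergence of the wall exceeds $0.69$ at $w=0$. It is below $\lambda-c$ at $w=w_l$, because $\Lambda<2$. So \eqref{e:step} holds at an intermediate $w$. There $a_l=1+O(\theta^2)$, and $w_l$ has been multiplied by $\Lambda+O(\theta^{3/2})$. Since $w\gamma'=O(\omega\theta^2)$, \eqref{e:update} agrees with the ideal move, with errors as before. After the step, the divergence of this wall is exactly $\lambda-\gamma'$.

\smallskip\noindent\emph{The waiting phase.} Let $S,W,I,\Psi$ and $\beta=(a,z)$ refer to its start. We check below that $\Psi\le\omega^{1/4}$ there. For the moment, continue the phase for as long as $T>\lambda$. Suppose that a total weight $m$ has been added, giving $S',I',\beta'$. Then $I'\ge I\ge0.3$ and
\[
(W+m)I'=S'(\beta')\le S'(a,0)\le WI+\Psi+m/4 .
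\]
Since $S\le S'$, it follows that
\begin{equation}\label{e:pot}
\begin{gathered}
W(I'-I)+m/20\le\Psi,\qquad S(\beta')-S(\beta)\le6\Psi,\\
S'(a,0)-S'(\beta')\le\Psi-m/20 .
\end{gathered}
\end{equation}
Hence $\gamma$ and $G$ change by factors $1+O(\omega^{-3/4})$. Keeping only the walls in \eqref{e:breg}, we see that $a$ changes by $O(\omega^{-3/8})$. This is much less than $\theta^2$, so the walls stay below $\lambda$.

Each step lowers the divergence of the selected point by at least $c\theta^2$, and so moves $z$ by at least $c\theta^2$. By \eqref{e:pot} the iterates remain in a compact set. Keeping only $\tau_0^\pm$ in \eqref{e:breg}, we see that each step raises $I$ by a fixed amount, so the phase is finite. A step which starts with $T\le1$ has $z=O(1)$, and raises $I$ by at least $c\theta^4/W$. There are therefore $O(\omega^{1/4}\theta^{-4})$ such steps.

Since $\theta^8\omega^{-1/4}\ge\omega^{-0.29}$, we can choose $e_{j+1}$ in its interval so that $\lambda+e_{j+1}$ is at distance at least $\omega^{-1/3}$ from the values of $T$ at all these steps. Now stop the phase at the first time when $T<\lambda+e_{j+1}$. This proves \eqref{e:wait} and (B).

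\smallskip\noindent\emph{Property (C).} By \eqref{e:mixed}, a wall step or a normal steering step raises $\Psi$ by at most $O(\theta_0)$, and it leaves $F$ and $\kappa$ unchanged. A waiting phase ends with $z=O(1)$. It raises $F$ by at most $25m$, and $\Psi$ by at most $O(\theta_0)-m/20$, by \eqref{e:mixed} and \eqref{e:pot}. So, apart from the steering steps of jumps, $F+500\Psi$ grows by at most $1$ per round. This is less than the growth of $\omega_j^{1/4}$.

If the $k$-th jump takes place in a late round $j$, then $F+500\Psi\le2j$ at its start. After its steering step, $F=O(j)$ and $\Psi\le FK$, so $F+500\Psi\le\omega^{1/4}$. For large $j$, the increase $O(j\theta_j^2)$ of $\kappa$ is at most $2^{-k}\theta_0$, and $K^{-1/4}<2^{-k}$. This proves (C), the bound on $\Psi$ used above, and $\rho_k<2$.

\smallskip\noindent\emph{Property (A).} The formula for $a^{(j+1)}$ follows from the three parts above. The relative errors in $w_1,w_2$ add up to $\sum_{m\le j}O(\theta_m^{3/2})=O(\theta_0)$. Hence the change of $G$ in round $m$ differs from the ideal one by $O(\theta_0\omega_m)$, and these errors add up to $O(\theta_0\omega_j)$. Consequently $\gamma_{j+1}/\gamma_j=r_i+O(\theta_0)$. Finally, \eqref{e:steer} follows from \eqref{e:lin}, \eqref{e:approx}, \eqref{e:t} and (A).
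\end{proof}

\subsection{The jumps}
\begin{lemma}\label{l:jump}
If the round $j$ of the $k$-th jump is late enough, given the previous jumps, then the following hold.
\begin{enumerate}
\item[(i)] For some $c_k>0$, at every iterate $\beta$ up to the start of round $j$,
\[
\KL(\tau_k^\pm,\beta)\le\max\{0.3,\ \KL(\tau_{k-1}^\pm,\beta)-c_k\}.
\]
\item[(ii)] The waiting phase of round $j$ has at least $K^{1/2}=\omega_j^{1/10}$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants may now depend on $\theta_0$ and on the previous jumps, but not on $j$. Note that $j=O(\log K)$. With $p=\sigma(\eta_k)$ and $v=\rho_kz_1\pm\rho_k^2z_2$, the divergence of $\tau_k^\pm$ is
\begin{equation}\label{e:phi}
\phi(p,v)=v+b\big(-v/(1-p)\big)-H(p).
\end{equation}

(i) Let $p=\sigma(\eta)$ with $\eta\in[1.4,1.5]$, and $u=v/(1-p)$. Then
\[
\partial_p\phi=\eta-u\,\sigma(-u)/\sigma(-\eta).
\]
If $\phi\ge1/4$, then $u<0$ or $u\ge\eta+1$. In both cases $u\sigma(-u)\le0.2$, while $\eta\sigma(-\eta)\ge0.27$. So $\partial_p\phi\ge0.07$ wherever $\phi\ge1/4$. Lowering $\eta_{k-1}$ to $\eta_k$ at fixed $v$ therefore gives a value at most $\max\{1/4,\phi-2c_k\}$, with $c_k>0$ independent of $v$ and $j$.

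Replacing $\rho_{k-1}$ by $\rho_k$ changes this value by $O(K^{-1/4}|z|)$. All the iterates concerned have $|z|=O(j)$. Indeed, those up to the end of the previous jump form a fixed finite set, and in later waiting phases \eqref{e:pot} holds with $\Psi=O(j)$. As $jK^{-1/4}\to0$, (i) follows.

(ii) Let $\beta^0=(a^0,z^0)$, with $z^0=(K,0)$, be the target of the jump. Let $q$ be the $z$-gradient at $\beta^0$ of the function $S$ before the jump. Then $|q|\le2j$, and $s_j$ has $g_z=-tq$ with $t\ge K^{-6}$. Consider the cone ${\cal C}_k=\{z:\rho_k|z_2|\le z_1\}$. We claim that
\begin{equation}\label{e:cone}
q^Tz\ge z_1\qquad(z\in{\cal C}_k).
\end{equation}
On ${\cal C}_k$ the earlier trap points satisfy $g_z^Tz\ge K^{-1/4}z_1/2$. The cones decrease with $k$, so by induction the steering points of earlier jumps satisfy $g_z^Tz\le-cz_1$ there. No other earlier point has $g_z\ne0$. Thus, for $z\in{\cal C}_k$ with $z_1\ge K/2$, all these points have
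\begin{equation}\label{e:far}
|g^T(a^0,z)|\ge cK^{3/4},\quad\text{with the sign of }g_z^Tz .
\end{equation}
Each of them therefore contributes a non-negative amount to $q^Tz$ on ${\cal C}_k$. The points $\tau_0^\pm$ contribute at least $(z_1\pm z_2)/2$. This proves \eqref{e:cone}.

The line $q^Tz=q^Tz^0$ meets the boundary of ${\cal C}_k$ at two points $z^\pm=y^\pm(1,\mp1/\rho_k)$. The numbers $q^T(1,\mp1/\rho_k)$ are at least $1$ and add up to $2q_1$, so $K/2\le y^\pm\le2jK$. At $z^\pm$ the predictor of $\tau_k^\pm$ vanishes, and both new trap points have divergence at most $K^2$.

From now on $S,W,I$ refer to the design just after the steering step. Along the segment from $z^0$ to $z^\pm$, the predictor of $s_j$ is constant and \eqref{e:far} holds. Since $b''(u)\le e^{-|u|}$, \eqref{e:breg} gives
\[
S(a^0,z^\pm)-S(\beta^0)\le\chi:=\exp(-cK^{3/4}).
\]

Let $\beta^n=(a^n,z^n)$ be the minimizer after $n$ steps of the waiting phase, and let $m_n$ be the total weight added. We prove by induction, for $n\le K^{1/2}$, that $z^n$ is within $O(j)$ of $z^0$, $z^+$ or $z^-$, and that step $n+1$ selects one of $\tau_k^\pm$.

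The first assertion implies the second. At such a point $z_1\ge K/3$, and all earlier trap points have positive predictors. By \eqref{e:phi}, the larger divergence in the pair $\tau_l^\pm$ is $\rho_lz_1+\rho_l^2|z_2|+O(1)$. The pair $l=k$ exceeds the others by at least $K^{3/4}/3-O(1)$. In particular $T>1$, and the phase continues.

The first assertion is clear for $n=0$. Suppose that the first $n\ge1$ steps select new trap points, the last being $\tau_k^\pm$. The minimum of the updated function $S$ is at least $WI+0.3\,m_n$, and it is also at least $S(\beta^n)$. Evaluating that function at $(a^0,z^\pm)$, we bound the minimum above by $WI+\chi+K^2m_{n-1}+m_n/4$. Hence
\[
m_n\le20(\chi+K^2m_{n-1}),\qquad S(\beta^n)-S(\beta^0)\le6(\chi+K^2m_{n-1}).
\]
Therefore $m_n\le(40K^2)^n\chi$, and $S(\beta^n)-S(\beta^0)\le\chi^{1/2}$ for $n\le K^{1/2}$.

The walls and $s_j$ have weights at least $1$ and bounded predictors at $\beta^0$. By \eqref{e:breg} these predictors have changed by $O(\chi^{1/4})$. As $t\ge K^{-6}$, we get $q^T(z^n-z^\pm)=O(1)$. By \eqref{e:step} the divergence of $\tau_k^\pm$ at $\beta^n$ is less than $1$, so $z^n=y(1,\mp1/\rho_k)+O(1)$ for some $y$. These two relations, with \eqref{e:cone} and $|q|\le2j$, give $y=y^\pm+O(j)$. This completes the induction.
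\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}\label{ss:proof}
Make infinitely many jumps, each late enough for Lemmas~\ref{l:rounds} and~\ref{l:jump}. Let $\X$ consist of the walls, the trap points and their two limits, and the steering points and their limit $x_*$. This set is countable and compact, and $|\eta|\le B$ on it. All the designs constructed are non-singular. We must check that each prescribed point maximizes the divergence over the whole of $\X$.

Every prescribed point has divergence greater than $\lambda$ when it is selected. This excludes $x_*$, whose divergence is always $\lambda$, and $s_{-1}$, by \eqref{e:init}.

Next let $l=m\bmod3$, $a=P_l+\theta_mV_l+O(\theta_m^{3/2})$ and $z=O(1)$. We claim that
\begin{equation}\label{e:others}
\KL(s_j,(a,z))<\lambda+e_m\qquad(j\ge0,\ j\ne m).
\end{equation}
If $j$ and $m$ have different types, this follows from \eqref{e:steer} and \eqref{e:acute}. If they have the same type, \eqref{e:steer} and $n_l^TV_l=3$ show that the right side of \eqref{e:others} minus the left side is
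\[
(\theta_m-\theta_j)^2(\theta_m+2\theta_j)+O\big(\theta_0^{1/2}\max\{\theta_j,\theta_m\}^3\big).
\]
This is positive for small $\theta_0$, by \eqref{e:geom}. Leaving aside the trap points not yet introduced, there are three cases.
\begin{itemize}
\item At the start of round $m$, the point $s_m$ is the only maximizer, by (B) and \eqref{e:others}.
\item Before a wall step, that wall has divergence $h(0)>0.69$. By (B) and \eqref{e:mixed}, all other points have divergence at most $\lambda+O(\theta_0)$.
\item In a waiting phase the walls are below $\lambda$. If $T\le1$, then $z=O(1)$, and the steering points are below $T$ by \eqref{e:steer}, \eqref{e:wait} and \eqref{e:others}. If $T>1$, then $|z|\le CT$, and their divergence is at most $\lambda+O(\theta_0)(1+|z|)<T$.
\end{itemize}
By repeated use of Lemma~\ref{l:jump}(i), the trap points not yet introduced and their limits are strictly below $\max\{\lambda,T\}$. They are therefore not maximizers. Ties can occur only among trap points already introduced, and there the construction follows the given rule. So the constructed sequence is the run of the algorithm on $\X$.

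We have $I^*\ge I(\delta_{x_*})=\lambda$, and $I^*\le\lambda+e_j$ for every $j$. Hence $I^*=\lambda$, and $\gamma$ is the error of the algorithm. Let $n$ be the iteration at which a jump round $j$ ends. By Lemma~\ref{l:jump}(ii), $n\ge\Lambda^{j/30}$, so $j\le50\log n$. By (A) and \eqref{e:geom},
\[
\eps_n=\gamma_{j+1}\ge c\,(1-20Be^{-B})^j\ge c\,n^{-1050\,Be^{-B}},
\]
with $c$ independent of $j$. This proves the theorem for $d=4$.

For $d>4$, add to $\X$ and to the initial measure one point for each further coordinate, with $g$ the corresponding unit vector, $\eta=0$ and weight $1$. These weights are taken from that of $s_{-1}$. The further coordinates of $\beta_n$ stay at zero, the new points are never selected, and all estimates remain valid for small $\theta_0$.\qed

\medskip
Theorems~\ref{t:upper} and~\ref{t:lower} together locate the best exponent.

\begin{corollary}
Let $\nu(d,B)$ be the supremum of the numbers $\nu$ such that exact line search gives $\eps_n=O(n^{-\nu})$ for every compact $\X\subset\R^d\times[-B,B]$ and every non-singular $\xi_0$, with a constant which may depend on both. For $d\ge4$ and $B\ge B_0$,
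\[
\frac{e^{-B}}{19(d+1)}\le\nu(d,B)\le1100\,Be^{-B}.
\]
In particular, no positive exponent is valid for all logistic problems in which the rival model has four parameters.
\end{corollary}

\section{Conclusions}\label{s:end}
The convergence statement of \cite{AMT} can be strengthened, for each logistic problem, to a power rate. It cannot be strengthened to a common power rate, even with four parameters and with constants depending on the problem. For fixed $d\ge4$, the best guaranteed exponent is of the order of the smallest response probability allowed, up to a logarithmic factor.

The usual stopping rule relies on a lower bound for the efficiency, so it inherits the delay. In the example, for a sequence of tolerances $\eps\to0$, more than $\eps^{-e^B/(1100B)}$ iterations are needed to exceed efficiency $1-\eps$. On the same problem and from the same design, the step lengths $1/(n+2)$ need $O(\eps^{-1}\log\eps^{-1})$ iterations.

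The example describes the worst case in exact arithmetic. Its domain and initial design are built for the purpose, its rival model has no intercept, and the lower bound is proved only along a subsequence. We do not claim that such behaviour is typical in applications. It remains open whether it can occur with $d\le3$, or with polynomial regressors on an interval. A factor of order $Bd$ also remains between the two bounds on $\nu(d,B)$.

\end{document}
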